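# A SHARP LOOK-AHEAD THRESHOLD FOR ONLINE SCHEDULING OF UNCONGESTED PV-ESS NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider online scheduling for $n$ households with photovoltaic panels and batteries. They exchange energy at symmetric linear costs, with no line or power limits. Retail prices and export credits depend on time and place and lie in $[m,\theta m]$ with $m>0$. Their difference and the unit degradation cost are assumed to be $O(m)$. The base load of each household would empty its battery within $H$ periods, and the data of $W$ periods are known exactly. We prove that the optimal competitive ratio over all such networks is bounded independently of $\theta$ if and only if $W>H$. For $\theta,H\ge4$, this ratio is $\Theta(\sqrt\theta)$ when $W\le H/2$ and $1+\Theta(H/W)$ when $W\ge 2H$. No constant depends on $n$ or on the network. The upper bounds come from two deterministic algorithms. Label Control uses only current data and attains on every network the order that is optimal for one battery. Spliced Horizon Control joins overlapping plans through purchases at locally cheap times. By comparison, the averaging algorithms AFHC and ARHC have ratio at least $1+(\theta-1)H/(2W)$ for $W>H$, even for one household.

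*Key words and phrases.* Online optimization, energy storage network, competitive ratio, look-ahead, dynamic pricing.

## 1. Introduction.

A household with photovoltaic (PV) panels and an energy storage system (ESS) can buy energy when it is cheap and consume it when it is expensive. A community of such households can also share its stored energy. The scheduler must then choose when to buy, where to store, and which battery should serve each load, with little knowledge of the future.

Yang, Ying and Min [23] studied PV-ESS scheduling with a prediction window of size $W$. They wanted an algorithm whose competitive ratio improves with $W$ in every dimension $n$. Their Average Receding Horizon Control (ARHC), like Averaging Fixed Horizon Control (AFHC) [17], averages $W$ finite-horizon plans. They give a dynamic regret bound of order $nT/W$, which becomes a ratio $1+O(1/W)$ under a lower bound on the stage costs.

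The constant in this ratio is proportional to the highest price. The guarantee is therefore weakest under price spikes, when storage is most useful. Two questions remain. What can be guaranteed for many coupled batteries when the window is short? How long must the window be before the size of the spikes ceases to matter?

### 1.1. Contribution of this paper.

We answer both questions for networks with symmetric linear transfer costs, no line or power limits, and exact predictions. Surplus PV energy is exported for a positive credit, whereas [23] penalizes it. Let $\theta$ be the ratio of the highest to the lowest price. Let $\kappa$ bound the retail–export spread plus the round-trip degradation cost, in units of the lowest price. Suppose that each battery holds at most $H$ periods of its owner's base load.

- Using current data only, Label Control is $(4\sqrt\theta+\kappa)$-competitive on every network, up to an additive constant. This result needs no base load (Theorem 3.2).
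- For $W>H$, Spliced Horizon Control has ratio at most $1+(1+\kappa)(16\eta+24\eta^2)$, where $\eta=H/(W-H)$. The bound does not involve $\theta$, $n$ or the transfer costs (Theorem 3.5).
- For $W\le H$, no algorithm has ratio below $\frac14\sqrt{\theta(H-W+1)/H}$, even for one household (Theorem 4.1).
- For $W\ge H\ge4$ and $\theta\ge4$, no algorithm has ratio below $1+H/(101W)$, even on three nodes (Theorem 4.2).

Thus, for bounded $\kappa$, the dependence on $\theta$ disappears exactly at $W=H+1$. For $W\ge2H$, the excess ratio of AFHC and ARHC is larger than necessary by a factor $\Omega(\theta)$ as $\theta$ grows (Theorem 3.1).

### 1.2. Related work.

The order $\sqrt\theta$ goes back to the reservation price rule for online search [10]. Chau, Zhang and Chen [6] gave threshold algorithms for one battery, also with look-ahead. Yang et al. [22] determined the optimal ratio for one store without look-ahead, which is of order $\sqrt\theta$. Forecast horizons for one store are studied in [8], and regret against classes of storage policies in [1]. Qin et al. [19] treat storage networks and prove additive bounds on the long-run expected cost. We know of no earlier competitive ratio of order $\sqrt\theta$ that holds uniformly over storage networks.

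Other multi-site problems have guarantees that grow with $n$. General convex function chasing has ratio $O(n)$ [21], and the bound for moving one workload under varying prices in [15] contains a factor $\log n$. For metric allocation [2], a ratio of order $\log^2n$ is unavoidable [5]. Our problem escapes this lower bound because every unit of load costs the offline optimum a positive amount.

Variants of AFHC appear in [7, 18], and exponential decay in $W$ is known under strong convexity [16], which fails here. We take from [17] the averaging over shifted windows and from [7] the idea of committing to part of a plan. The splicing step that removes $\theta$ is, to our knowledge, new.

The bidding rule in Label Control is adapted from auction algorithms [3] and rank-based incremental matching [4, 13]. Serving a request from the far end of an augmenting path comes from online metric matching [12, 14, 20]. We combine these ideas with asynchronous refills and construct the dual prices that certify the combination.

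## 2. Problem formulation.

There are $n$ nodes. Sending one unit of energy from $i$ to $j$ costs $\rho(i,j)\ge0$, where $\rho$ is symmetric, vanishes on the diagonal and satisfies the triangle inequality. An example is the shortest-path cost in a connected network. Node $i$ has a battery of capacity $C_i\ge0$, initially empty, with unit degradation cost $\pi_i\in[0,\pi]$.

In period $t$, node $i$ has load $u_{t,i}\ge0$, PV output $w_{t,i}\ge0$, retail price $\xi_{t,i}$ and export credit $\zeta_{t,i}$. The scheduler chooses the purchase $b_{t,i}$, the PV energy $g_{t,i}$ that is not exported, the transfers $x_{t,ij}$ and the stock $s_{t,i}$:

$$
\begin{aligned}
\min\quad&\sum_{t=1}^T \mathrm{cost}_t,\qquad \mathrm{cost}_t=\sum_i\Big(\xi_{t,i}b_{t,i}+\zeta_{t,i}g_{t,i}+\pi_i|s_{t,i}-s_{t-1,i}|+\sum_j\rho(i,j)x_{t,ij}\Big)\\
\text{s.t.}\quad&u_{t,i}+s_{t,i}-s_{t-1,i}+\sum_jx_{t,ij}\le b_{t,i}+g_{t,i}+\sum_jx_{t,ji},\\
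&b_{t,i},\,x_{t,ij}\ge0,\qquad 0\le g_{t,i}\le w_{t,i},\qquad 0\le s_{t,i}\le C_i .
\end{aligned}\tag{1}
$$

PV energy used in the community is charged at its forgone credit. The objective is therefore the net expenditure plus the fixed quantity $\sum\zeta_{t,i}w_{t,i}$, and all ratios refer to this objective. The one-household problem of [23], without surplus and surplus penalty, is the case $n=1$ with the net load as $u$ and with $w=0$.

Throughout we assume

$$
0<m\le\zeta_{t,i}\le\xi_{t,i}\le\theta m,\qquad \xi_{t,i}-\zeta_{t,i}\le\gamma,\qquad \gamma+2\pi\le\kappa m. \tag{P}
$$

Where $w_{t,i}=0$ one may set $\zeta_{t,i}=\xi_{t,i}$. When stated, we also assume for an integer $H\ge1$ that

$$
u_{t,i}\ge C_i/H\quad\text{for all }t,i. \tag{H}
$$

An online algorithm $\mathcal A$ with window $W\ge1$ knows $T$, the network and these parameters. In period $t$ it knows the data up to period $t+W-1$. Write $C_{\mathcal A}$ for its expected cost and $C_{\rm offline}$ for the minimum of (1). We call $\mathcal A$ *$R$-competitive* if $C_{\mathcal A}\le R\,C_{\rm offline}+c$ on every input, with $c$ independent of $T$ and of the data. It is *strictly* $R$-competitive if $c=0$.

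A vector $\lambda\in\mathbb R^n$ is *Lipschitz* if $|\lambda_i-\lambda_j|\le\rho(i,j)$ for all $i,j$. The delivered prices

$$
p_{t,i}=\min_j\{\xi_{t,j}+\rho(j,i)\},\qquad q_{t,i}=\min_j\{\zeta_{t,j}+\rho(j,i)\}
$$

are Lipschitz and satisfy $m\le q_{t,i}\le p_{t,i}\le q_{t,i}+\gamma$. Any amount of energy can be obtained at node $i$ for $p_{t,i}$ per unit. We will use the following form of weak duality.

**Proposition 1.** *Let $K\ge1$, and let $\lambda_t$ be Lipschitz with $0\le\lambda_{t,i}\le K\zeta_{t,i}$. Then every feasible schedule satisfies*

$$
K\,\mathrm{cost}_t\ge\lambda_t\cdot(u_t+s_t-s_{t-1}). \tag{2}
$$

*If the hypothesis holds for all $t$ with $K=1$, and $\lambda_{T+1}=0$, then*

$$
\sum_t\mathrm{cost}_t\ge\sum_t\lambda_t\cdot u_t+\sum_t(\lambda_t-\lambda_{t+1})\cdot s_t. \tag{3}
$$

*Proof.* Multiply the balance constraint of node $i$ by $\lambda_{t,i}$ and sum over $i$. The transfer $x_{t,ij}$ receives the coefficient $\lambda_{t,j}-\lambda_{t,i}\le\rho(i,j)$, which gives (2). Summation by parts gives (3). □

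## 3. Online scheduling methods.

We first measure how the existing averaging algorithms depend on $\theta$. We then give one algorithm for short windows and one for long windows.

### 3.1. Averaging of horizons.

Both AFHC and ARHC set $s_t$ to the average of $W$ plans whose windows end at $t,t+1,\dots,t+W-1$. Each plan is optimal for its window from a given initial stock and assigns no value to the final stock.

**Theorem 3.1.** *Let $W>H$. For one household satisfying (P) and (H) with $\kappa=0$, neither AFHC nor ARHC has competitive ratio below $1+(\theta-1)H/(2W)$.*

*Proof.* Take $C_1=H$, load $1$, and no PV or degradation. The price is $1$ at multiples of $H+1$ and $\theta$ otherwise. The offline cost is at most $T+\theta H$.

Let $t\le T-W$ be a cheap period. An optimal plan buys no energy that it does not use, and its initial stock is less than the load in its window. The plan ending at $t+j$ therefore has $s_t\le\min(j,H)$. The averaged stock falls short of $H$ by at least

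$$
\frac1W\sum_{j=0}^{H-1}(H-j)=\frac{H(H+1)}{2W}.
$$

This amount must be bought at price $\theta$ during the next $H$ periods. Divide by the cycle length $H+1$ and let $T\to\infty$. □

### 3.2. Label Control.

Suppose first that loads and capacities are integers. Divide each battery into unit *slots*. In $\rho(i,a)$ and $p_{t,a}$, a slot $a$ stands for its node. Every slot has a label $y_a$, which is zero while the slot is full. Every empty slot holds one *ticket*, which records the node of a past unit of load.

Tickets compete for slots by bidding. Moving a ticket costs nothing, because energy moves only when a chain of bids reaches a full slot.

---
**Algorithm 1** Label Control (LC)

**Input:** $\tau=m\sqrt\theta/2$. At the start of period 1, fill every slot and set all labels to zero.

**for** $t=1,\dots,T$ **do**

*I) Refill.* Fill every empty slot $a$ with $p_{t,a}\le2\tau+\gamma$. Remove its ticket and set $y_a=0$.

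*II) Serve the units of load one at a time.* If the unit is at a node $i_0$ with $p_{t,i_0}\le\tau+\gamma$, buy it. Otherwise issue a ticket with node $i_0$, make it active, and repeat:

1. The active ticket, with node $i$, bids $\beta=m+\min_a\{y_a+\rho(i,a)\}$.
2. If $\beta>\tau$, *drop* this ticket, buy the unit at $i_0$, and stop.
3. Otherwise place the ticket in a minimizing slot $a$ and set $y_a=\beta$.
4. If $a$ was full, discharge it, send the unit to $i_0$, and stop. If $a$ was empty, its previous ticket leaves it and becomes active.

**end for**

---

A minimum over no slots is $+\infty$. Each placement raises a label by at least $m$, and labels never exceed $\tau$, so the loop ends. The algorithm exports all PV output. Substituting it for local purchases can only lower the cost. For real data we run LC with a small unit of energy, specified in the proof.

**Theorem 3.2.** *Assume (P). On every network, LC uses $W=1$ and satisfies*

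$$
C_{\rm LC}\le(4\sqrt\theta+\kappa)\,C_{\rm offline}+(2\theta+\kappa)\,m\sum_iC_i .
$$

The proof uses two lemmas for integer data. A *spell* of a slot runs from a discharge to the next refill, or to the end of the horizon. Let $Y_e\le\tau$ be the last label of spell $e$. The first lemma pays for transfers with label increases.

**Lemma 3.3.** *The transfers made in step 4 cost at most $2\sum_eY_e$ in total.*

*Proof.* Consider a chain in which tickets with nodes $i_0,\dots,i_{k-1}$ enter slots $a_1,\dots,a_k$, where $a_k$ was full. For $1\le j<k$, the ticket with node $i_j$ has just left $a_j$. Hence

$$
\rho(i_0,a_k)\le\sum_{j=1}^{k}\rho(i_{j-1},a_j)+\sum_{j=1}^{k-1}\rho(i_j,a_j).
$$

Over the whole run, each placement appears on the right at most twice: when it is made and when it is undone. A placement at distance $\rho(i,a)$ raises $y_a$ by $m+\rho(i,a)$. The distances of the placements in spell $e$ therefore sum to at most $Y_e$. □

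The second lemma shows that drops are rare.

**Lemma 3.4.** *The number $N_{\rm drop}$ of dropped tickets satisfies $\tau N_{\rm drop}\le C_{\rm offline}$.*

*Proof.* Let $y_{t,a}$ be the label at the end of period $t$. Put $\lambda_{T+1}=0$ and define, backwards in time,

$$
\beta_{t,i}=\min\Big\{\tau,\ m+\min_a\big(y_{t,a}+\rho(i,a)\big)\Big\},\qquad
\lambda_{t,i}=\min\big\{q_{t,i},\ \max(\beta_{t,i},\lambda_{t+1,i})\big\}.
$$

Minima and maxima of Lipschitz vectors are Lipschitz. Also $0\le\lambda_{t,i}\le\min(\tau,\zeta_{t,i})$. By (3),

$$
C_{\rm offline}\ge\sum_t\lambda_t\cdot u_t-\sum_iC_i\sum_t(\lambda_{t+1,i}-\lambda_{t,i})^+. \tag{4}
$$

*The first sum.* Consider a ticket issued at node $i$ in period $t$, whose last bid $\beta$ is made in period $t'$. We claim that $q_{r,i}>\tau$ for all $r\in[t,t']$.

For $r=t$ this follows from $p_{t,i}>\tau+\gamma$. At the start of a later period $r\le t'$, the ticket lies in a slot $a$ with $\rho(i,a)\le\tau$. If $q_{r,i}\le\tau$, then $p_{r,a}\le2\tau+\gamma$, and step I removes the ticket. This contradicts its bid in period $t'$.

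The recursion now gives $\lambda_{t,i}\ge\beta_{t',i}$. Labels do not decrease during step II, so $\beta_{t',i}\ge\min(\tau,\beta)$. For a dropped ticket the last expression equals $\tau$. Every other ticket is the last occupant of exactly one spell $e$, and its last bid is $Y_e$. Each spell has exactly one last occupant. Since the remaining units of load contribute nonnegative terms,

$$
\sum_t\lambda_t\cdot u_t\ge\tau N_{\rm drop}+\sum_eY_e. \tag{5}
$$

*The second sum.* Fix a slot $a$ at node $i$ and a level $h>0$. Call $t$ an *upcrossing* if $\lambda_{t,i}<h\le\lambda_{t+1,i}$. At an upcrossing, the recursion forces $\lambda_{t,i}=q_{t,i}$. Thus

$$
m\le q_{t,i}<h\le\tau,
$$

and $a$ is full after step I of period $t$.

Let $t'$ be the last period of the run that starts at $t+1$ and on which $\lambda_{\cdot,i}\ge h$. Since $\lambda_{t'+1,i}<h$, we have $\beta_{t',i}\ge h$, and so $y_{t',a}\ge h-m>0$. At the end of period $t'$ the slot is therefore in a spell with $Y_e\ge h-m$.

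The next upcrossing comes after $t'$, and the slot is full after step I of that period. Different upcrossings thus give different spells. Integrating their number over $h$ gives

$$
\sum_t(\lambda_{t+1,i}-\lambda_{t,i})^+\le\int_m^\infty\#\{\text{spells $e$ of }a:\ Y_e\ge h-m\}\,dh=\sum_{e\text{ of }a}Y_e .
$$

Summing over the slots bounds the subtracted term in (4) by $\sum_eY_e$. Together with (5), this proves the lemma. □

*Proof of Theorem 3.2.* Take integer data first, and let $U$ be the total load. Inequality (3) with $\lambda_{t,i}=m$ for $t\le T$ gives $mU\le C_{\rm offline}$.

The initial filling costs at most $(\theta m+\pi)\sum_iC_i$. Each unit of load is handled in one of three ways.

- It is bought for at most $\tau+\gamma$.
- It causes a drop and is bought for at most $\theta m$.
- It starts a spell. The spell costs at most $2\pi$ in degradation, $2\tau+\gamma$ for the refill, and $2\tau$ in transfers by Lemma 3.3.

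Netting charges and discharges within a period does not increase the cost. By Lemma 3.4, the cost beyond the initial filling is at most

$$
(4\tau+\gamma+2\pi)U+\theta mN_{\rm drop}\le\Big(\frac{4\tau}m+\kappa+\frac{\theta m}\tau\Big)C_{\rm offline}=(4\sqrt\theta+\kappa)\,C_{\rm offline}.
$$

For real data, round loads and capacities down to multiples of $\varepsilon$ and run LC with $\varepsilon$ as the unit. Buy the remaining load, which costs at most $nT\theta m\varepsilon$. Rounding raises the offline cost by at most the same amount. Indeed, one can truncate an optimal stock at the rounded capacities and buy $\varepsilon$ more at each node in each period, and truncation does not increase degradation.

Choose $\varepsilon$ so that $(4\sqrt\theta+\kappa+1)nT\theta\varepsilon\le\sum_iC_i$. The additive terms then total at most $(\theta m+\pi+m)\sum_iC_i$, which is within the stated bound. If all capacities are zero, the periods are independent and we solve each optimally instead. □

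### 3.3. Spliced Horizon Control.

With a long window, we let each plan choose its initial stock for free. A plan may then rely on energy that is not in the batteries. We follow each missing unit through the plan and buy it at a cheap time, wherever it is located at that time.

We represent schedules on an interval of periods as flows. The graph has a root, and for each $t$ and $i$ it has a bus vertex $(t,i)$ with demand $u_{t,i}$ and a battery vertex $[t,i]$.

| Arc | Direction | Capacity | Unit cost |
|---|---|---|---|
| purchase | root $\to(t,i)$ | $\infty$ | $p_{t,i}$ |
| PV | root $\to(t,i)$ | $w_{t,i}$ | $\zeta_{t,i}$ |
| disposal | $(t,i)\to$ root | $\infty$ | $0$ |
| line | $(t,i)\to(t,j)$ | $\infty$ | $\rho(i,j)$ |
| charge, discharge | $(t,i)\rightleftarrows[t,i]$ | $\infty$ | $\pi_i$ |
| storage | $[t,i]\to[t+1,i]$ | $C_i$ | $0$ |
| initial | root $\to[\text{first period},i]$ | $C_i$ | $0$ |
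| final | $[\text{last period},i]\to$ root | $C_i$ | $0$ |

Every schedule gives a flow, and every flow gives a schedule, with no larger cost in any period. For a flow $B$, write $\mathrm{cost}_t(B)$ for its cost in period $t$, which is zero outside its interval. Delivery is included in the price of a purchase arc and is not counted as line flow.

For $W>H$, set

$$
d=\min\Big\{H,\Big\lceil\frac{W-H}2\Big\rceil\Big\},\qquad L=H+d-1,\qquad v=W-L\ge1 .
$$

For a shift $\nu\in\{0,\dots,v-1\}$, define

$$
t_k=1-\nu+kv,\qquad I_k=[t_k,t_k+W-1]\cap[1,T],\qquad J_k=[t_k,t_k+L],
$$

and let $N_t=\#\{k\in\mathbb Z:t\in J_k\}$. Let $B_k$ be a flow on $I_k$ that minimizes

$$
\sum_{t\in I_k}(1+N_t)\,\mathrm{cost}_t(B). \tag{6}
$$

The initial stock is zero for $k=0$ and is free for $k\ge1$.

---
**Algorithm 2** Spliced Horizon Control (SHC)

**Inputs:** $H$ and $W>H$. For each shift $\nu$, initialize the plan $A^{(\nu)}$ as its flow $B_0$.

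**for** $t=1,\dots,T$ **do**

*I) Extend a plan.* If $t=t_k$ for a shift $\nu$ and some $k\ge1$, and $t+L\le T$, compute $B_k$. Replace $A^{(\nu)}$ by its splice with $B_k$, constructed in Lemma 3.6.

*II) Average.* Execute period $t$ of $\frac1v\sum_\nu A^{(\nu)}$.

**end for**

---

**Theorem 3.5.** *Assume (P) and (H). Let $W>H$ and $\eta=H/(W-H)$. On every network, SHC satisfies*

$$
C_{\rm SHC}\le\big(1+(1+\kappa)(16\eta+24\eta^2)\big)\,C_{\rm offline}.
$$

In the next two lemmas, $J=[t,t+L]\subset[1,T]$ and $c_i=\min_{r\in J}p_{r,i}$.

**Lemma 3.6.** *Let $A$ be a flow on $[1,t+L-1]$. Let $B$ be a flow on $[t,t']$, where $t'\ge t+L$, with arbitrary initial stock. There is a flow $A'$ on $[1,t']$ such that*

1. *$A'$ agrees with $A$ before period $t$, including the stock that enters period $t$;*
2. *$A'_e\le\max(A_e,B_e)$ on every line arc $e$;*
3. *with $\rho_e$ denoting the cost of line arc $e$,*

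$$
\mathrm{cost}(A')\le\mathrm{cost}(A)+\mathrm{cost}(B)+\sum_iC_i(c_i+\pi)+\sum_{\text{line arcs $e$ in }J}\rho_e\max(A_e,B_e).
$$

*Proof.* Extend $A$ to $t'$ by holding its stock and leaving the loads of $[t+L,t']$ unserved. On the graph of $[t,t']$, the signed flow $B-A$ has the root as its only source. Its sinks are the buses with unserved load.

By the flow decomposition theorem [11], $B-A$ is a nonnegative combination of cycles and of simple paths from the root to the sinks. Each of these uses an arc forwards only if $B_e>A_e$, and backwards only if $B_e<A_e$. Discard the cycles. Add to $A$ every path whose first arc is not an initial arc. A simple path does not return to the root, so these paths leave the stock entering period $t$ unchanged.

Now let $P$ start with the initial arc into $[t,i]$. The total weight of such paths is at most $C_i$. Choose $r\in J$ with $p_{r,i}=c_i$. The path ends in a period at least $t+L$, and it changes period only along storage arcs. It therefore reaches period $r$, and it first does so at a battery vertex $[r,j]$.

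Let $\ell(P)$ be the sum of the costs of the line arcs before this visit. These arcs all lie in $J$. Symmetry and the triangle inequality give $\rho(i,j)\le\ell(P)$. Replace the part of $P$ before $[r,j]$ by the purchase arc into $(r,j)$, followed by the charge arc. Per unit, these two arcs cost at most

$$
p_{r,j}+\pi\le c_i+\ell(P)+\pi . \tag{7}
$$

Add the modified path to $A$ with the weight of $P$. Doing this for every such $P$ gives $A'$.

All loads are now served, and property 1 holds. Apart from the inserted purchases and charges, the flow on each arc of $[t,t']$ lies between $A_e$ and $B_e$. The inserted arcs have infinite capacity. Hence $A'$ is feasible and satisfies property 2, and its cost without the insertions is at most $\mathrm{cost}(A)+\mathrm{cost}(B)$.

The paths through a line arc $e$ have total weight at most $|B_e-A_e|\le\max(A_e,B_e)$. Summing (7) with the path weights proves property 3. □

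The next lemma shows that the offline optimum itself pays enough to cover one cheap refill of all batteries.

**Lemma 3.7.** *Under (P) and (H), every feasible schedule satisfies*

$$
\sum_iC_i(c_i+\pi)\le(1+\kappa)\frac Hd\sum_{r\in J}\mathrm{cost}_r .
$$

*Proof.* The vector $\lambda_i=c_i+\pi$ is Lipschitz. For $r\in J$ it satisfies $\lambda_i\le\zeta_{r,i}+\gamma+\pi\le(1+\kappa)\zeta_{r,i}$. Sum (2) over the $H+d$ periods of $J$. The load of node $i$ is at least $(H+d)C_i/H$, and its stock falls by at most $C_i$. Therefore

$$
(1+\kappa)\sum_{r\in J}\mathrm{cost}_r\ge\frac dH\sum_i\lambda_iC_i . \qquad\square
$$

*Proof of Theorem 3.5.* Fix a shift. Before splice $k$, the plan ends in period $t_{k-1}+W-1=t_k+L-1$, so Lemma 3.6 applies. The splice uses only data available in period $t_k$ and changes no executed decision. If $t_k+L>T$, the plan already reaches $T$. Thus the final plan $A^{(\nu)}$ is a feasible online schedule.

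By property 2 and induction, every intermediate plan carries at most $\max_lB_{l,e}$ on each line arc $e$. At splice $k$, the last term in property 3 is therefore at most $\sum_{t\in J_k}\sum_l\mathrm{cost}_t(B_l)$.

Let $o_t$ be the cost in period $t$ of a fixed optimal schedule. Sum property 3 over the splices and apply Lemma 3.7 to that schedule:

$$
\mathrm{cost}(A^{(\nu)})\le\sum_l\sum_{t\in I_l}(1+N_t)\,\mathrm{cost}_t(B_l)+(1+\kappa)\frac Hd\sum_tN_to_t .
$$

The restriction of the optimal schedule to $I_l$ gives a competitor in (6). Each period lies in at most $1+N_t$ windows, since the sets $[t_k+L,t_k+W-1]$ partition the integers and the rest of window $k$ lies in $J_k$. Hence

$$
\mathrm{cost}(A^{(\nu)})\le\sum_t\Big((1+N_t)^2+(1+\kappa)\frac HdN_t\Big)o_t .
$$

Put $\mu=(L+1)/v$. For each $t$, the average of $N_t$ over the shifts equals $\mu$, and $N_t\le\mu+1$. The average of the plans is feasible, and so

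$$
C_{\rm SHC}\le\Big(1+\mu\Big(3+\mu+(1+\kappa)\frac Hd\Big)\Big)C_{\rm offline}.
$$

Finally, $L+1\le2H$ and $v\ge(W-H)/2$ give $\mu\le4\eta$. Also $H/d\le1+2\eta$. Substitution completes the proof. □

Assumption (H) enters only through Lemma 3.7. For $W\ge3H$ we have $d=H$. In that range it is enough that each household consumes at least $C_i$ in every $H$ consecutive periods.

## 4. Lower bounds.

The two theorems below use $m=1$, no PV output, $\zeta=\xi$ and $\pi=0$. Their instances satisfy (H), and they satisfy (P) for every $\kappa\ge0$. Each input consists of independent random episodes. We bound the expected online and offline costs per episode and let the number of episodes grow. The bounds therefore hold for randomized algorithms and allow an additive constant.

### 4.1. Short windows.

**Theorem 4.1.** *Let $W\le H$. For one household, no online algorithm has competitive ratio below $\frac14\sqrt{\theta(H-W+1)/H}$.*

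*Proof.* Take capacity $H$ and put $D=H-W+1$. We may assume $\theta D\ge H$, since otherwise the bound is less than one. Put $P=\sqrt{\theta H/D}\in[1,\theta]$. An episode is as follows.

| Period | Load | Price |
|---|---|---|
| $1$ | $1$ | $1$ |
| $2$ | $D$ | $P$ |
| $3,\dots,W+1$ | $1$ each | $\theta$ |
| $W+2$ | $D$ | $\theta$ with probability $P/\theta$, otherwise $1$ |

The online purchase $b$ in period 2 is independent of the last price. Periods $2,\dots,W+2$ have total load $H+D$, and the battery enters them with at most $H$. If the last price is high, at least $(D-b)^+$ is bought at price $\theta$. The expected online cost is thus at least $\mathbb E[Pb+P(D-b)^+]\ge PD$.

An offline schedule fills the battery in period 1. It buys $D$ more in period 2 if the last price is high, and in the last period otherwise. Its expected cost is at most

$$
1+H+\frac P\theta PD+D=1+2H+D\le4H .
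$$

The ratio is at least $PD/(4H)$, as claimed. □

### 4.2. Long windows.

In a network, two batteries can pass a spare unit back and forth at no extra cost by taking turns to serve a common neighbour. The value of one purchase can therefore remain unknown for much longer than $H$ periods.

**Theorem 4.2.** *Let $W\ge H\ge4$ and $\theta\ge4$. There is a three-node network on which no online algorithm has competitive ratio below $1+H/(101W)$.*

*Proof.* Take the path $1-2-3$ with unit edge costs, $C_1=C_3=4$ and $C_2=0$. The price at node 2 is always 4. A *block* consists of $\ell=\lfloor H/4\rfloor$ periods. The loads in the table are spread evenly over the block, so (H) holds. In each episode, $z$ is uniform on $\{1,3\}$.

| Block | Prices at nodes 1, 3 | Loads at nodes 1, 2, 3 | $\lambda$ at nodes 1, 3 |
|---|---|---|---|
| F | $1,1$ | $1,0,1$ | $1,1$ |
| D | $2,1$ | $4,0,1$ | $2,1$ |
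| X | $4,4$ | $1,1,1$ | $z,z$ |
| P$_1$ | $1,4$ | $1,0,1$ | $1,z$ |
| P$_3$ | $4,1$ | $1,0,1$ | $z,1$ |
| E | $z,z$ | $2,0,4$ | $z,z$ |

An episode consists of F, D, then $N=\lceil W/(4\ell)\rceil$ repetitions of X, P$_1$, X, P$_3$, and finally E. The online stock at the end of D is independent of $z$.

*Online cost.* At node 2, let $\lambda$ equal $z+1$ in X and the mean of the other two values in all other blocks. Then (3) applies. In one episode, the sum of $\lambda_t\cdot u_t$ is

$$
2+9+2N(4z+2)+6z,
$$

with mean $23+20N$. The term $(\lambda_t-\lambda_{t+1})\cdot s_t$ can be negative only at the following block ends.

- After F it is at least $-4$.
- After D it equals $(2-z)s_{t,1}+(1-z)s_{t,3}$. By independence, its mean is at least $-4$.
- After each of the $2N$ blocks P$_1$ and P$_3$ it is at least $-4(z-1)$, which has mean $-4$.

The expected online cost is therefore at least $15+12N$ per episode.

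*Offline cost.* Put $\chi=(z-1)/2\in\{0,1\}$. In F, serve the loads and fill battery 1, at cost 6. In D, buy $1+\chi$ at node 1 and 5 at node 3, at cost $7+2\chi$. The two stocks are now $(1+\chi,4)$.

In X, each battery serves its own node, and node 2 receives $\chi$ from battery 1 and $1-\chi$ from battery 3. This costs 1 and leaves $(0,2+\chi)$. In P$_1$, buy 5 at node 1, which leaves $(4,1+\chi)$. The next two blocks are the mirror image, so each repetition costs 12 and restores $(1+\chi,4)$.

In E, empty both batteries and buy the remaining $1-\chi$, at cost $1-\chi$. The total is $14+\chi+12N$, with mean $14.5+12N$.

The ratio is thus at least $1+1/(29+24N)$. Since $4\ell\ge H/2$ and $W\ge H$, we have $N\le3W/H$ and $29+24N\le101W/H$. □

Let $R^*$ be the infimum of the ratios that online algorithms with window $W$ can guarantee on every network satisfying (P) and (H). Theorems 3.2, 3.5, 4.1 and 4.2 give the following.

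**Corollary 1.** *Fix $\kappa\ge0$.*

1. *For fixed $W$ and $H$, the ratio $R^*$ stays bounded as $\theta\to\infty$ if and only if $W>H$.*
2. *If $W\le H/2$, then $\sqrt\theta/6\le R^*\le4\sqrt\theta+\kappa$.*
3. *If $W\ge2H$ and $\theta,H\ge4$, then*

$$
1+\frac{H}{101W}\le R^*\le1+80(1+\kappa)\frac HW .
$$

Some bound on the spread is necessary in part 1. For $W\ge H$, modify the episode of Theorem 4.1 by taking $D=H$ and $P=\sqrt{\theta W/H}$, where $\theta\ge W/H$. Give periods $3,\dots,W+1$ one unit of PV output each, with export credit 1. The online cost is still at least $PD$, and the offline cost is at most $4W$. Without a bound on $\gamma$, the ratio is therefore at least $\frac14\sqrt{\theta H/W}$.

## 5. Conclusion and future work.

For uncongested PV-ESS networks with bounded spread and degradation cost, the storage duration $H$ determines the worst-case value of look-ahead. With $W\le H$ the optimal ratio grows like $\sqrt\theta$, and one period beyond $H$ removes the dependence on $\theta$. For $W\ge2H$ the excess ratio is of order $H/W$. The upper bounds are uniform in the number of households and in the network.

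Several questions remain open. Our bounds do not match in their dependence on $|W-H|/H$ when $W$ is close to $H$, and we have not optimized the constants. We do not know whether the term $\kappa$ can be removed from Theorem 3.2. Both algorithms rely on unlimited transfers and charging rates, so line and power limits need new arguments. Theorem 3.5 also assumes exact predictions.
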